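\documentclass[10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lie}{\mathrm{L}}

\title{\bf On exact energy shaping under sampling and first integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which energy functions a digital feedback can conserve exactly near an equilibrium of an analytic single-input plant. Under nondegeneracy conditions on the linearization, a lossless continuous-time design can be matched for all small sampling periods if and only if its storage function is the envelope of a family of first integrals of the constant-input dynamics. The feedback then solves a trapezoidal equation. If the plant and the storage are reversible and matching fails, there are states at which every held input below a given bound increases the storage. We deduce that a frictionless, linearly controllable mechanical system with two degrees of freedom has a shaped energy (analytic, even in the momenta, with a nondegenerate minimum) that survives sampling if and only if the Hessian of its potential has a positive eigenvalue. The ball and beam has such an energy, and the upright cart-pendulum has none. The damped pendulum is worked out as an example.
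\end{abstract}

\noindent\textbf{Keywords:} Sampled-data control, passivity-based control, first integrals, mechanical systems.

\section{Introduction}

Passivity-based control usually proceeds in two steps. A first feedback makes the plant lossless with respect to a chosen energy, and a second one injects damping \cite{BIW,Ortega01}. For underactuated mechanical systems the first step is carried out by Interconnection and Damping Assignment (IDA-PBC) \cite{Ortega02} or by controlled Lagrangians \cite{Bloch}. It leaves no margin in the dissipation inequality, so the error caused by holding the input matters however small it is.

Input-Lyapunov matching \cite{Tiefensee,Tanasa} is meant to remove this error. The held input is chosen so that the storage $S$ has the same increment over one period as in continuous time. Mattioni, Moreschini, Monaco and Normand-Cyrot \cite{source} base a general digital passivation procedure on it. They solve the matching equality by a series in the sampling period, assuming that $\Lie_gS$ vanishes only at the equilibrium. However, if $S$ has a nondegenerate minimum at a point where $g\ne0$, then $\Lie_gS$ vanishes on a hypersurface through that point. In dimension two or more the assumption therefore fails, and the coefficients of the series contain $\Lie_gS$ in their denominators. This suggests the question studied here: \emph{for which storage functions do all these poles cancel?}

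Later work has provided exact port-Hamiltonian forms of sampled dynamics \cite{MNMM}, digital energy balancing \cite{EB}, and digital designs for underactuated mechanical systems \cite{MB}. A sampled IDA-PBC design for attitude control is given in \cite{quat}. Its admissible period depends on the state, and uniformity near the equilibrium is left open \cite[Remark 4.2]{quat}. Symplectic designs \cite{KT} are accurate to second order, and \cite{GWN} gives conditions for matching trajectories up to a finite order. We know of no earlier characterization of the storage functions that can be matched exactly.

We give one for lossless analytic designs with a single input and a nondegenerate linearization. The poles cancel if and only if
\[
S(x)=\operatorname*{crit}_{u}H(x,u),
\]
where $H(\cdot,u)$ is a first integral of the plant under the constant input $u$ (Theorem \ref{th:main}). Energy balancing \cite{Ortega01,EB} is the special case in which $H$ is the physical energy, minus the work of the constant input, plus a function of $u$. The main point is necessity: exact matching forces the plant to be conservative already. For reversible plants and storages, the same condition is needed merely to keep $S$ from increasing, even with discontinuous feedback, as long as the input stays bounded (Theorem \ref{th:rev}). This ties digital energy shaping of frictionless mechanical systems to integrability, and settles its feasibility for linearly controllable systems with two degrees of freedom (Theorem \ref{th:mech}).

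Section \ref{sec:rec} sets the problem and Section \ref{sec:main} contains the general results. Mechanical systems are treated in Section \ref{sec:mech}. Section \ref{sec:ex} returns to the pendulum of \cite{source}, and Section \ref{sec:conc} concludes.

\smallskip
\emph{Notations.} All data are real analytic near the origin, and all statements are local. $\Lie_f$ is the Lie derivative along $f$. The differential of a function $S$ is the row vector $dS$, and $\nabla^2S$ is its Hessian. We write $P\succ0$ for a positive definite matrix and $\R[[\cdot]]$ for a ring of formal power series.

\section{Recalls and Problem Statement}\label{sec:rec}

\subsection{Passivating designs in continuous time}

After a shift of the state and of the input, the plant is
\begin{equation}\label{plant}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\R,\qquad f(0)=0,\quad b:=g(0)\neq0,
\end{equation}
with $n\ge2$. A \emph{design} is a pair of functions $(S,\gamma)$ as follows.

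\begin{assumption}\label{as1}
$S(0)=0$, $dS(0)=0$, $P:=\nabla^2S(0)\succ0$, $\gamma(0)=0$, and $\Lie_{f_d}S\le0$ for $f_d:=f+g\gamma$.
\end{assumption}

The feedback $u=\gamma(x)+v$ then makes \eqref{plant} passive with output $h:=\Lie_gS$. The design is \emph{lossless} if $\Lie_{f_d}S=0$. Since $dh(0)=b^\top P\ne0$, we can use
\[
y=h(x),\qquad z\in\R^{n-1},\qquad v=u-\gamma(x)
\]
as coordinates on the $(x,u)$-space. Here $z$ is any set of complementary state coordinates vanishing at $0$.

Let $A$ be the Jacobian of $f$ at $0$, and put $K=d\gamma(0)$ and $A_d=A+bK$. The next condition is imposed only where stated.

\begin{assumption}\label{as2}
The vectors $b$ and $Ab$ are independent, and $KA_d\ne0$.
\end{assumption}

Its first part follows from controllability of $(A,b)$. Its second part says that the linearized control is not constant along all linearized closed-loop motions. Some such condition is needed: if $\gamma\equiv0$, there is nothing to sample.

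\subsection{Matching under sampling and problem statement}

Let $\phi_u^t$ be the flow of \eqref{plant} under a constant input $u$, and let $\psi^t$ be the flow of $f_d$. With period $\delta$, the sampled plant is $x_{k+1}=\phi^\delta_{u_k}(x_k)$. The matching equality of \cite{source} reads $E=0$, where
\begin{equation}\label{E}
E:=\frac{S(\phi_u^\delta(x))-S(\psi^\delta(x))}{\delta}=yv+O(\delta)
\end{equation}
is analytic in $(x,u,\delta)$. On $\{y\neq0\}$ it has a unique formal solution
\begin{equation}\label{series}
u=\gamma(x)+\sum_{i\ge1}\delta^i\gamma_i(x).
\end{equation}
Indeed, comparing powers of $\delta$ expresses $y\gamma_i$ as a polynomial in $\gamma_1,\dots,\gamma_{i-1}$ with analytic coefficients.

\begin{definition}
A design is \emph{matchable} if $E=0$ has a solution $u=\gamma^\delta(x)$ that is analytic in $(x,\delta)$ near $(0,0)$, with $\gamma^0=\gamma$.
\end{definition}

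\begin{definition}
The storage $S$ is \emph{lost under sampling} if for every $\bar u>0$ there is $\delta^\star>0$ with the following property. For each $\delta\in(0,\delta^\star)$, every neighborhood of $0$ contains a state $x$ such that
\[
S(\phi_u^\delta(x))>S(x)\qquad\text{for all }|u|\le\bar u .
\]
\end{definition}

In the second case, no feedback bounded by $\bar u$ makes the sampled plant passive with storage $S$, for any choice of output. We shall decide between these properties in terms of the following objects.

\begin{definition}
A \emph{held integral} is a function $H(x,u)$, analytic near $(0,0)$, with
\[
\partial_xH(x,u)\,\big(f(x)+g(x)u\big)=0 .
\]
Suppose that $H$ and $dH$ vanish at $(0,0)$ and that $\partial_u^2H(0,0)\ne0$. The \emph{envelope} of $H$ is the pair $(S,\gamma)$ defined by
\[
\partial_uH(x,\gamma(x))=0,\qquad \gamma(0)=0,\qquad S(x)=H(x,\gamma(x)).
\]
\end{definition}

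\section{Digital matching and first integrals}\label{sec:main}

We first reduce the matching equality to a normal form, by the Morse lemma with parameters. Losslessness is not needed at this stage.

\begin{lemma}\label{lem:nf}
Let Assumption \ref{as1} hold and fix $\bar u>0$. There is $\varrho>0$ such that, for $|y|,\|z\|\le\varrho$, $|v|\le\bar u+1$ and small $|\delta|$,
\begin{equation}\label{nf}
E=YV+c(z,\delta),
\end{equation}
where $Y$, $V$, $c$ are analytic and reduce to $y$, $v$, $0$ at $\delta=0$. Moreover:
\begin{enumerate}
\item[(i)] $Y=V=0$ at the critical point $(y_c,v_c)(z,\delta)$ of $E$ with respect to $(y,v)$. This point is $(0,0)$ when $\delta=0$ or $z=0$, and $c=O(\|z\|^2)$.
\item[(ii)] For small $\delta>0$, $E(y_c,z,v,\delta)\ge c(z,\delta)$ for all $|v|\le\bar u+1$.
\item[(iii)] The equation $V=0$ defines an analytic feedback $\gamma^\delta(x)$, with $\gamma^0=\gamma$ and $\gamma^\delta(0)=0$, along which $E=c(z,\delta)$.
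\end{enumerate}
\end{lemma}

\begin{proof}
At $\delta=0$ we have $E=yv$. Its nondegenerate critical point continues to an analytic $(y_c,v_c)$. Let $c$ be the critical value. Since $E=O(\|x\|^2+u^2)$, the critical point is the origin when $z=0$, and $c=O(\|z\|^2)$.

Put $\tilde y=y-y_c$ and $\tilde v=v-v_c$. Taylor's formula with integral remainder gives
\[
E=c+e_1\tilde y^2+e_2\tilde y\tilde v+e_3\tilde v^2,
\]
where $(e_1,e_2,e_3)$ is analytic and equals $(0,1,0)$ at $\delta=0$. Let $\chi$ be the root near $1$ of $\chi^2-e_2\chi+e_1e_3=0$. Then \eqref{nf} and (i) hold with $Y=\chi\tilde y+e_3\tilde v$ and $V=\tilde v+e_1\tilde y/\chi$.

The Lie series of $S\circ\phi_u^\delta$ gives $\partial_v^2E=\delta(\Lie_gh+O(\delta))$, and $\Lie_gh(0)=b^\top Pb>0$. So $E$ is convex in $v$, which proves (ii). Item (iii) follows from the implicit function theorem and (i).
\end{proof}

The germ of $c$ does not depend on $\bar u$. It shows that several reasonable meanings of solvability coincide.

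\begin{proposition}\label{prop}
Under Assumption \ref{as1}, the following are equivalent.
\begin{enumerate}
\item[(a)] The design is matchable.
\item[(b)] Each coefficient $\gamma_i$ in \eqref{series} is bounded near $0$.
\item[(c)] For some sequence $\delta_j\downarrow0$, the equality $E=0$ has continuous, uniformly bounded solutions $u=u_j(x)$ on a fixed neighborhood of $0$.
\item[(d)] $c\equiv0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Lemma \ref{lem:nf}(iii) gives (d)$\Rightarrow$(a). Clearly (a) implies (c), and it implies (b) because \eqref{series} is unique.

Assume (b). By induction, $y\gamma_i$ is analytic and vanishes on $\{y=0\}$, so $\gamma_i$ is analytic at $0$. Substituting \eqref{series} in \eqref{nf} gives $YV+c=0$ in $\R[[y,z,\delta]]$, with $Y=y+O(\delta)$. Solve $Y=0$ for $y\in\delta\,\R[[z,\delta]]$ and substitute again. This gives $c=0$.

Assume (c), and take a box $|y|,\|z\|\le\varrho'$ inside the neighborhood. For large $j$, $Y$ has opposite signs at $y=\pm\varrho'$. For each $z$ it therefore vanishes somewhere on the graph of $u_j$, so $c(z,\delta_j)=0$. Analyticity in $\delta$ gives $c\equiv0$.
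\end{proof}

\subsection{The main result}

\begin{theorem}\label{th:main}
\begin{enumerate}
\item[(i)] Let $(S,\gamma)$ be the envelope of a held integral $H$, with $\nabla^2S(0)\succ0$. Then $(S,\gamma)$ is a lossless matchable design. One has $H=S\pm w^2$ with $w(x,u)$ analytic, and the matching feedback is the solution near $\gamma(x_k)$ of
\begin{equation}\label{trap}
w(x_k,u_k)+w(x_{k+1},u_k)=0,\qquad x_{k+1}=\phi^\delta_{u_k}(x_k).
\end{equation}
\item[(ii)] Conversely, a lossless matchable design satisfying Assumption \ref{as2} is the envelope of a unique held integral.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We have $dS(x)=\partial_xH(x,\gamma(x))$, so $\Lie_{f_d}S=0$. By Taylor's formula, $H=S+v^2e(x,u)$ with $e(0,0)\ne0$. Put $w=v\sqrt{|e|}$. At $\delta=0$, equation \eqref{trap} is $2w=0$, and $\partial_uw(0,0)\ne0$. Hence it has an analytic solution $\gamma^\delta$ with $\gamma^0=\gamma$. Under this input, both $H$ and $w^2$ take equal values at the two ends of the period. So does $S$.

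(ii) Let $X$ be the vector field $\dot x=f+gu$, $\dot u=0$, and let $\Phi^t$ be its flow. Put
\[
a=\Lie_{f_d}h,\qquad m=\Lie_{f_d}\gamma,\qquad \ell=\Lie_g\gamma .
\]
In the coordinates $(x,v)$,
\begin{equation}\label{X}
X=\Lie_{f_d}+v\Lie_g-(m+v\ell)\,\partial_v,\qquad XS=yv .
\end{equation}
Losslessness makes $PA_d$ skew-symmetric, so $da(0)=b^\top PA_d=-(A_db)^\top P$. By Assumption \ref{as2}, this is independent of $dy(0)=b^\top P$, and $dm(0)=KA_d\ne0$. We may thus choose $z=(a,z')$. By Proposition \ref{prop}, $E=YV$.

\emph{Step 1: critical arcs begin and end on the graph of $\gamma$.}
Let $\xi_0(z,\delta)=(y_c,z,v_c)$ and $\xi_1(z,\delta)=\Phi^\delta(\xi_0)$. Both factors of $E$ vanish at $(\xi_0,\delta)$. Hence
\[
\mathcal E:=\delta E=S\circ\Phi^\delta-S
\]
vanishes there with all its first derivatives, including those in $z$ and $\delta$. By \eqref{X},
\[
\partial_\delta\mathcal E=(yv)\circ\Phi^\delta,\qquad X\mathcal E=(yv)\circ\Phi^\delta-yv .
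\]
Therefore $yv=0$ at both $\xi_0$ and $\xi_1$. On the other hand,
\[
E=yv+\tfrac\delta2\big[v(a+v\Lie_gh)-y(m+v\ell)\big]+O(\delta^2).
\]
The equations $\partial_vE=\partial_yE=0$ and the identity $Xy=a+v\Lie_gh$ give
\begin{equation}\label{ends}
y(\xi_0)=-\tfrac\delta2a+O(\delta^2),\qquad
v(\xi_0)=\tfrac\delta2\,m|_{y=0}+O(\delta^2),\qquad
y(\xi_1)=\tfrac\delta2a+O(\delta^2).
\end{equation}
So $y(\xi_0)$ and $y(\xi_1)$ are nonzero analytic germs in $(z,\delta)$. The ring of germs has no zero divisors, and we obtain, identically in $(z,\delta)$,
\begin{equation}\label{key}
v(\xi_0)=v(\xi_1)=0,\qquad S(\xi_0)=S(\xi_1).
\end{equation}
By \eqref{ends}, $m$ vanishes on $\{y=0\}$. Thus $m=\mu y$ with $\mu$ analytic, and $\mu(0)\ne0$ because $dm(0)\neq0$.

We now complexify. Let $D\subset\mathbb C^n$ be a polydisc about $0$ in the coordinates $(y,a,z')$. We take it so small that the data are holomorphic on it, $\mu$ has no zero, and \eqref{key} holds for $(0,z)\in D$ and small complex $\delta$.

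\emph{Step 2: local first integrals.}
Let $x_0\in D$ with $a(x_0)\neq0$. We claim that near $(x,v)=(x_0,0)$ there is a holomorphic first integral of $X$ equal to $S$ on $\{v=0\}$.

If $y(x_0)\ne0$, then $Xv=-\mu y\ne0$ at this point. So $X$ is transversal to $\{v=0\}$, and we extend $S$ as a constant along orbits.

If $x_0=(0,z_0)$, then $Xv=0$ and $X^2v=-\mu a\ne0$ at this point. Take flow-box coordinates $(t,\zeta)$ centered there, in which $X=\partial_t$ and $\{Xv=0\}=\{t=0\}$. Then
\[
v=\beta(\zeta)+t^2e(t,\zeta)=\beta(\zeta)+\tau^2,\qquad e\neq0,\quad \tau:=t\sqrt e .
\]
Since $dv\ne0$, also $d\beta\ne0$, and we may take $\zeta=(\beta,\zeta')$. Then $(\tau,\zeta')$ are coordinates on $\{v=0\}$.

For $(z,\delta)$ near $(z_0,0)$ with $\delta\ne0$, the points $\xi_0$ and $\xi_1$ are distinct and have the same $\zeta$. By \eqref{key} they lie on $\{v=0\}$, so their coordinates $\tau$ are opposite. Since $\partial_\delta y_c(z_0,0)=-a/2\ne0$, the map $(z,\delta)\mapsto\xi_0$ is a local biholomorphism onto $\{v=0\}$. The last identity in \eqref{key} therefore says that $S|_{v=0}$ is even in $\tau$. Write $S|_{v=0}=\Sigma(\tau^2,\zeta')$ with $\Sigma$ holomorphic. Then $\Sigma(-\beta,\zeta')$ is the required first integral.

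\emph{Step 3: extension to the equilibrium.}
By \eqref{X}, a series $H=\sum_{j\ge0}s_j(x)v^j$ with $s_0=S$ satisfies $XH=0$ if and only if
\begin{equation}\label{rec}
(j+1)\,m\,s_{j+1}=\Lie_{f_d}s_j-j\ell s_j+\Lie_gs_{j-1},\qquad j\ge0,\quad s_{-1}=0 .
\end{equation}
As $m=\mu y$, this determines each $s_j$ as a holomorphic function on $D$ divided by a power of $y$. In particular,
\begin{equation}\label{s2}
s_1=0,\qquad 2ms_2=y .
\end{equation}
The Taylor coefficients in $v$ of the integrals of Step 2 satisfy \eqref{rec}, so they coincide with the $s_j$. Thus $s_j$ has no pole on an open subset of the connected set $\{y=0\}\cap D$. It is therefore holomorphic on $D$.

For small $\varrho$, the compact set
\[
\{|y|\le\varrho,\ |a|=\varrho,\ \|z'\|_\infty\le\varrho\}\subset D
\]
consists of points covered by Step 2. Cauchy's estimates in $v$ and a finite covering give a constant $B$ with $|s_j|\le B^{j+1}$ on this set for all $j$. By the maximum principle in the variable $a$, the same bound holds for $|a|\le\varrho$. So the series converges near the origin. It is real at real points because \eqref{rec} is real, and it is a held integral.

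By \eqref{s2}, $H=S+v^2/(2\mu)+O(v^3)$, so $(S,\gamma)$ is its envelope. Uniqueness follows from \eqref{rec}.
\end{proof}

\begin{remark}\label{rem:Q}
In the setting of (ii), $H(\cdot,0)$ is a first integral of the unforced plant. Its Hessian at $0$ is
\begin{equation}\label{Q}
Q=P+K^\top K/\mu(0),\qquad\text{and}\qquad A^\top Q+QA=0 .
\end{equation}
As $Q$ is positive definite on $\ker K$, this integral is not constant. Hence a plant that is asymptotically stable for $u=0$ has no lossless matchable design satisfying Assumption \ref{as2}. This holds however high the order at which its friction acts.
\end{remark}

\begin{remark}
In the setting of (i), the damping construction of \cite{source} applies on a neighborhood independent of $\delta$. With $u=\gamma^\delta(x)+v'$, the increment of $S$ is $\delta v'h^\delta(x,v')$, where $h^\delta=h+O(\delta)$ is analytic. For $\kappa>0$, the equation $v'=-\kappa h^\delta(x,v')$ has an analytic solution, along which $S$ does not increase. The closed-loop Jacobian at $0$ is $I+\delta(A_d-\kappa bb^\top P)+O(\delta^2)$. So the origin is exponentially stable for small $\delta$ if $(A,b)$ is controllable.
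\end{remark}

\subsection{Passivation of reversible plants}

Passivation asks only that $S$ should not increase, which is weaker than matching. Time reversal removes this freedom. Call the plant and $S$ \emph{reversible} if there is an analytic involution $R$ fixing $0$ such that $S\circ R=S$ and $\phi_u^t\circ R=R\circ\phi_u^{-t}$ for all constant $u$.

\begin{theorem}\label{th:rev}
Let $(S,\gamma)$ be a lossless design, and let the plant and $S$ be reversible. Then either the design is matchable or $S$ is lost under sampling. Under Assumption \ref{as2}, $S$ is therefore lost unless $(S,\gamma)$ is the envelope of a held integral.
\end{theorem}

\begin{proof}
Suppose that $c\not\equiv0$, and fix $\bar u$. Some Taylor coefficient of $c$ in $z$ is a nonzero analytic function of $\delta$. Hence the germ of $c(\cdot,\delta)$ at $0$ is nonzero for every small $\delta>0$. By Lemma \ref{lem:nf}(i) and (ii), it suffices to show that it takes positive values arbitrarily near $0$.

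Take $\gamma^\delta$ from Lemma \ref{lem:nf}(iii), and put $G_\delta(x)=\phi^\delta_{\gamma^\delta(x)}(x)$. This map fixes $0$ and $G_0$ is the identity. So
\[
\tilde\gamma^\delta:=\gamma^\delta\circ G_\delta^{-1}\circ R
\]
is analytic in $(x,\delta)$ and vanishes at $x=0$. Let $x'=G_\delta^{-1}(Rx)$ and $u=\tilde\gamma^\delta(x)=\gamma^\delta(x')$. Then $x=R\phi_u^\delta(x')$, and reversibility gives $\phi_u^\delta(x)=Rx'$. Thus
\begin{equation}\label{flip}
S(\phi_u^\delta(x))-S(x)=-\big[S(G_\delta(x'))-S(x')\big].
\end{equation}
On the graph of $\tilde\gamma^\delta$, the function $Y=y+O(\delta)$ vanishes at $x=0$. It therefore vanishes along an analytic hypersurface $y=\bar y(z,\delta)$ with $\bar y(0,\delta)=0$. For $x=(\bar y,z)$, equations \eqref{nf} and \eqref{flip} give
\[
c(z,\delta)=-c(z(x'),\delta),
\]
and $x'\to0$ as $z\to0$. So the nonzero germ $c(\cdot,\delta)$ takes both signs in every neighborhood of $0$.
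\end{proof}

\subsection{Some computational aspects}

For a lossless design satisfying Assumption \ref{as2}, the linear recursion \eqref{rec} is a complete test that involves no sampled model. The design is matchable if and only if every $s_j$ is analytic at $0$.

Necessity was proved above. Conversely, if all the $s_j$ are analytic, then \eqref{s2} gives $s_2(0)\ne0$. The proof of Theorem \ref{th:main}(i), read in formal series, then yields a solution of $E=0$ in $\R[[x,\delta]]$. This is all that was used to deduce $c\equiv0$ from (b) in Proposition \ref{prop}. In particular, the convergence of $H$ need not be checked.

The first two conditions are
\[
\Lie_{f_d}\gamma=\mu h\ \text{ with $\mu$ analytic},\qquad
\Lie_{f_d}\mu+2\mu\,\Lie_g\gamma=0\ \text{ on }\{h=0\}.
\]

\section{The case of mechanical systems}\label{sec:mech}

Let $x=(q,p)\in\R^{2N}$, and let the input be a force acting on a coordinate $C(q)$:
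\begin{equation}\label{mech}
\dot q=\nabla_p\mathcal H,\qquad \dot p=-\nabla_q\mathcal H+u\nabla C(q),\qquad
\mathcal H=\tfrac12p^\top M(q)^{-1}p+U(q).
\end{equation}
We assume $M_0:=M(0)\succ0$, $U(0)=C(0)=0$, $dU(0)=0$ and $dC(0)\ne0$. Let $W=\nabla^2U(0)$, and let $\nu$ be the number of nonpositive eigenvalues of $W$, counted with multiplicity.

A \emph{shaped energy} is a function $S$, even in $p$, that satisfies Assumption \ref{as1} for some feedback. This covers all analytic IDA-PBC energies $\frac12p^\top M_d(q)^{-1}p+U_d(q)$ with a nondegenerate minimum at $0$.

A shaped energy belongs to exactly one lossless design. Indeed, $\Lie_fS$ and $h$ are odd in $p$. On $\{h=0\}$ we have $\Lie_fS\le0$, and so $\Lie_fS=0$ there. Hence $\gamma=-\Lie_fS/h$ is analytic and even in $p$. It vanishes at $0$ because $d(\Lie_fS)(0)=0$. We say that $S$ \emph{survives} if this design is matchable. By Theorem \ref{th:rev} with $R(q,p)=(q,-p)$, a shaped energy that does not survive is lost under sampling.

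We use a theorem of Bruno \cite{Bruno}; see also \cite[Section 3.3]{RW}. Consider a holomorphic vector field with linear part $\operatorname{diag}(\lambda_j)$ at an equilibrium. Suppose that the nonzero integer combinations of the $\lambda_j$ are bounded away from zero. Suppose also that some formal Poincar\'e--Dulac normal form reads
\begin{equation}\label{A2}
\dot\xi_j=\xi_j\big(\lambda_j\alpha(\xi)+\bar\lambda_j\beta(\xi)\big)
\end{equation}
for two scalar series $\alpha$ and $\beta$. Then a convergent normalizing transformation exists. We apply it only to obtain Moser's saddle-center theorem \cite{Moser} with a parameter.

\begin{theorem}\label{th:mech}
For the analytic plant \eqref{mech}, the following hold.
\begin{enumerate}
\item[(i)] If $\nu\ge2$, every shaped energy is lost under sampling.
\item[(ii)] Suppose that $W$ is not positive definite on $\ker dC(0)$, so that adding a function of $C$ to $U$ cannot create a nondegenerate minimum at $0$. If some shaped energy survives, then the unforced plant has an analytic first integral near $0$ that is functionally independent of $\mathcal H$.
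\item[(iii)] If $N=2$ and $(A,b)$ is controllable, some shaped energy survives if and only if $W$ has a positive eigenvalue.
\end{enumerate}
\end{theorem}

\begin{proof}
We first check that Assumption \ref{as2} holds for every shaped energy when $\nu\ge1$. The vectors $b=(0,\nabla C(0))$ and $Ab=(M_0^{-1}\nabla C(0),0)$ are independent. By evenness,
\[
P=\begin{pmatrix}P_q&0\\0&P_p\end{pmatrix},\qquad K=(K_q\ \ 0),\qquad
A_d=\begin{pmatrix}0&M_0^{-1}\\-W_d&0\end{pmatrix},\qquad W_d=W-\nabla C(0)K_q .
\]
Skew-symmetry of $PA_d$ gives $P_pW_d=M_0^{-1}P_q$. So $A_d$ is invertible, and its eigenvalues are imaginary. If $KA_d=0$, then $K=0$ and $A=A_d$. This forces $W\succ0$, contrary to $\nu\ge1$. Thus, for $\nu\geq1$, a surviving energy yields the first integral $H(\cdot,0)$ of Remark \ref{rem:Q}.

(i) Suppose that a shaped energy survives. There are $\nu$ independent vectors $e_i$ with $We_i=-\lambda_i^2M_0e_i$ and $\lambda_i\ge0$. The vectors $\hat e_i=(e_i,\lambda_iM_0e_i)$ satisfy $A\hat e_i=\lambda_i\hat e_i$. By \eqref{Q},
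\[
(\lambda_i+\lambda_j)\,\hat e_i^\top Q\hat e_j=0 .
\]
If $\lambda_i=\lambda_j=0$, then $\hat e_i=A\check e_i$ with $\check e_i=(0,M_0e_i)$, and $\hat e_i^\top Q\hat e_j=-\check e_i^\top QA\hat e_j=0$. So the form $Q$ vanishes on a subspace of dimension $\nu$. It is positive definite on the hyperplane $\ker K$, whence $\nu\le1$.

(ii) Here $\nu\ge1$ and $N\ge2$. Suppose that $dH(\cdot,0)\wedge d\mathcal H\equiv0$. The lowest-order terms give $Qx\wedge Q_0x\equiv0$, where $Q_0=\operatorname{diag}(W,M_0^{-1})$. Since $Q_0$ has rank at least two, $Q=\sigma Q_0$ for a constant $\sigma$. By \eqref{Q}, $P_p=\sigma M_0^{-1}$, so $\sigma>0$. The linear part of $m=\mu y$ now reads
\[
K_qM_0^{-1}=\mu(0)\,\sigma\,dC(0)M_0^{-1}.
\]
Thus $K_q$ vanishes on $\ker dC(0)$. By \eqref{Q}, the forms $\sigma W$ and $P_q\succ0$ agree on that subspace, a contradiction.

(iii) Necessity is (i). For sufficiency, note that $\mathcal H-uC$ and all functions of $u$ are held integrals. If $W$ is positive semidefinite, controllability makes $dC(0)$ injective on $\ker W$. The envelope of $\mathcal H-uC-u^2/2$ has $S=\mathcal H+C^2/2$, with positive definite Hessian, and Theorem \ref{th:main}(i) applies.

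Otherwise $W$ is indefinite. After a linear change of configuration coordinates,
\[
\mathcal H=\tfrac12(p_1^2-\lambda^2q_1^2)+\tfrac12(p_2^2+\omega^2q_2^2)+O(\|x\|^3),\qquad
C=b_1q_1+b_2q_2+O(\|q\|^2),
\]
with $\lambda,\omega>0$. Controllability gives $b_1\ne0$.

The field $X$ on the $(x,u)$-space has eigenvalues $\pm\lambda$, $\pm i\omega$ and $0$, whose integer combinations form a lattice. For small $u$, the Hamiltonian $\mathcal H-uC$ has a nearby nonresonant equilibrium, analytic in $u$. Its Birkhoff normal form there, in complex canonical coordinates, is a formal series $\Gamma(\rho_1,\rho_2,u)$ with $\rho_1=\xi_1\xi_2$ and $\rho_2=\xi_3\xi_4$. With $\Gamma_i=\partial\Gamma/\partial\rho_i$, a normal form of $X$ is therefore
\[
\dot\xi_1=\Gamma_1\xi_1,\quad\dot\xi_2=-\Gamma_1\xi_2,\quad
\dot\xi_3=\Gamma_2\xi_3,\quad\dot\xi_4=-\Gamma_2\xi_4,\quad\dot u=0 .
\]
This is \eqref{A2} with $\alpha+\beta=\Gamma_1/\lambda$ and $\alpha-\beta=\Gamma_2/(i\omega)$. So $X$ has a convergent normalization. Two normalizations differ by a map commuting with the linear part, which sends $\rho_2$ to a series in $\rho_1,\rho_2,u$. Hence $\xi_3\xi_4$ is a first integral in the convergent coordinates too.

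Rescale it, take its real part, average it over $R$, and subtract a multiple of $u^2$. We obtain a held integral, even in $p$, of the form
\[
J=\tfrac12(p_2^2+\omega^2q_2^2)-b_2q_2u+O(\|(x,u)\|^3).
\]
For $\varepsilon,\kappa>0$, put
\[
H=\mathcal H-uC+(\varepsilon-1)J-\frac{u^2}{2\kappa}.
\]
The storage of its envelope is even in $p$ and has quadratic part
\[
\tfrac12\big[p_1^2+\varepsilon p_2^2-\lambda^2q_1^2+\varepsilon\omega^2q_2^2+\kappa(b_1q_1+\varepsilon b_2q_2)^2\big].
\]
On the line $b_1q_1+\varepsilon b_2q_2=0$, the terms in $q$ inside the bracket equal $\varepsilon(\omega^2-\varepsilon\lambda^2b_2^2/b_1^2)q_2^2$. So the form is positive definite for $\varepsilon$ small and then $\kappa$ large. Theorem \ref{th:main}(i) completes the proof.
\end{proof}

The weighting of two partial energies in the last step is the device used in continuous time in \cite{Donaire}. The energy obtained here need not be quadratic in $p$.

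\begin{remark}
At the upright position, the cart-pendulum, the Furuta pendulum and the inertia wheel pendulum have $W=\operatorname{diag}(-k,0)$ with $k>0$. The Acrobot and the Pendubot with both links upright have $W$ negative definite. In all five frictionless models $\nu=2$, so \emph{every} shaped energy is lost under sampling. The ball and beam has $U$ proportional to $q_1\sin q_2$, so $\nu=1$. It is linearly controllable and thus has a surviving energy, although potential shaping alone cannot give it a nondegenerate minimum.

The negative statements concern storage functions that depend only on the plant state and not on $\delta$. They do not preclude digital stabilization.
\end{remark}

\section{The damped pendulum as an example}\label{sec:ex}

The example of \cite{source} is
\[
\dot q=p,\qquad\dot p=-\sin q-rp+u,\qquad
\gamma=\sin q-\sin z,\qquad S=\tfrac12p^2+1-\cos z,
\]
with $z=q-q_\star$ and $y=p$. For $r>0$ the design is not lossless, but Lemma \ref{lem:nf} and Proposition \ref{prop} apply after shifting $u$ by $\sin q_\star$.

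\begin{proposition}\label{prop:pend}
For this design,
\[
c(z,\delta)=\delta^4z^2\Big(\frac{r(1-\cos q_\star)}{60}+O(|z|+|\delta|)\Big).
\]
Let $r>0$ and $\cos q_\star\ne1$. Then, for every $\bar u$ and all small $\delta>0$, there are states arbitrarily close to the equilibrium at which the matching equality has no solution with $|u|\le\bar u$.
\end{proposition}

\begin{proof}
Let $(q,p)(t)$ be the motion under a held input, and put $v(t)=u-\gamma(q(t))$. Let $\tilde p(t)$ be the velocity of the target motion from the same initial state. Then $\dot p=-\sin(q-q_\star)-rp+v$ and
\begin{equation}\label{pe}
\delta E=\int_0^\delta pv\,dt+r\int_0^\delta(\tilde p^2-p^2)\,dt .
\end{equation}
Put $a_0=-\sin z$ and $\mu_0=\gamma'(q)$ at the initial state. Parametrize the initial data by $p(0)=-\delta a_0/2+\delta^2\eta$ and $v(0)=\delta^2\theta$. For $0\le t\le\delta$,
\begin{align*}
p(t)&=a_0(t-\tfrac\delta2)+\delta^2\eta+\tfrac12ra_0\,t(\delta-t)+O(\delta^3),\\
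v(t)&=\delta^2\theta+\tfrac12\mu_0a_0\,t(\delta-t)+O(\delta^3),\\
\tilde p(t)-p(t)&=-\textstyle\int_0^tv\,ds+O(\delta^4).
\end{align*}
Hence $q(\delta)-q(0)=\delta^3(\eta+ra_0/12)+O(\delta^4)$. The first term of \eqref{pe} is
\[
\int_{q(0)}^{q(\delta)}(u-\gamma(q))\,dq=\delta^5\theta\Big(\eta+\frac{ra_0}{12}\Big)+O(\delta^6).
\]
After an integration by parts, the second term is
\[
-ra_0\int_0^\delta t(\delta-t)v(t)\,dt+O(\delta^6)
=-\delta^5\Big(\frac{ra_0\theta}{6}+\frac{r\mu_0a_0^2}{60}\Big)+O(\delta^6).
\]
So $E/\delta^4$ is analytic in $(\eta,\theta,z,\delta)$, and at $\delta=0$ it equals
\[
\theta\Big(\eta-\frac{ra_0}{12}\Big)-\frac{r\mu_0a_0^2}{60}.
\]
Its nondegenerate critical point in $(\eta,\theta)$ continues to small $\delta$, and by uniqueness it corresponds to $(y_c,v_c)$. Thus $c=-\delta^4r\mu_0a_0^2/60+O(\delta^5)$. The formula follows because $c=O(z^2)$ and $\gamma'(q_\star)=\cos q_\star-1$. The last claim follows from Lemma \ref{lem:nf}(ii).
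\end{proof}

The plant parameters $r=0.4$ and $q_\star=\pi/2$ of \cite{source} fall under this proposition. Exact passivation with storage $S$ is nevertheless possible, by discrete-gradient energy balancing (compare \cite{EB}). The implicit law
\[
u_k=\int_0^1\gamma\big(q_k+s(q_{k+1}-q_k)\big)\,ds
\]
has an analytic solution for small $\delta$ and cancels the first integral in \eqref{pe}. It gives
\[
S(x_{k+1})-S(x_k)=-r\int_0^\delta p^2\,dt\le0 .
\]
For $r=0$ it solves the matching equality. For $r>0$, the pendulum shows that matching and passivation can differ outside the setting of Theorem \ref{th:rev}.

\section{Conclusions and Perspectives}\label{sec:conc}

For analytic single-input plants, a lossless design satisfying Assumption \ref{as2} can be matched digitally near its equilibrium exactly when it is the envelope of first integrals of the constant-input dynamics. Under reversibility, this is also the condition for the storage to remain a storage with bounded held inputs. For frictionless mechanical systems, going beyond potential shaping therefore requires a second first integral. No shaped energy survives if the Hessian of the potential has two nonpositive eigenvalues.

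Three cases remain open. For dissipative designs, Proposition \ref{prop} is a criterion, but we have no geometric description of it. For merely smooth data, the extension of $H$ to the equilibrium cannot use the maximum principle. For several inputs, $y^\top v=0$ no longer forces $v=0$ at the ends of a critical arc, so the class of matchable designs may be larger.

\end{document}
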